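# Resource Allocation against Rare Disruptions: A Polynomial-Time Approximation Scheme for Entropic Value-at-Risk with Supermodular Recourse

Claude

*Autonomous unpublished manuscript*

Contingency plans must protect against combinations of failures that are too rare to appear in a sample and too numerous to list. This paper considers two-stage programs with continuous first-stage decisions and nonnegative costs. The recourse cost is convex in the decision and supermodular in binary shocks, which are independent within each of a list of regimes. We give a randomized polynomial-time approximation scheme for the entropic value-at-risk at any tail level $\alpha\le 1/2$. For fixed relative accuracy, the running time is polynomial in the input length, and hence in $\ln(1/\alpha)$. An arbitrarily small additive tolerance is allowed in general, and is removed for the allocation of divisible reserves in capacitated networks with random loads, random generation, and listed tie-line contingencies. The method replaces relative entropy by a submodular penalty on nested scenario clusters, whose branching factor does not depend on the dimension. In the same network model, expectation, mean-upper semideviation, and CVaR are NP-hard to approximate within any constant factor. With independent tie-line failures, the entropic value-at-risk is NP-hard to approximate within some constant factor.

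*Key words*: Contingency planning, risk-averse optimization, rare events, supermodularity, approximation scheme

## 1. Introduction

This paper studies how to place reserves in a network when the risk of unserved demand comes from many individually unlikely disruptions. Moazeni and Collado (2021), building on Jirutitijaroen and Singh (2008), model this task as a risk-averse two-stage program with network flow recourse. They identify the number of scenarios needed to describe the tail as the main obstacle. Following Oliveira et al. (2011), their oracle lets clustered scenarios share a dual solution, and it drives the bundle method of Kiwiel (2006). That oracle still visits every scenario, and no polynomial bound is given on the number of clusters needed for a prescribed accuracy. A system with $d$ components that can fail has $2^d$ scenarios. We ask whether its tail risk can be optimized in polynomial time, however rare the failures are.

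Sampling does not achieve this. The scheme of Shmoys and Swamy (2006) for risk-neutral problems is polynomial in the ratio of second-stage to first-stage costs, which is large when failures are catastrophic. For CVaR at level $\alpha$, Levy et al. (2020) show that about $1/(\alpha\epsilon^2)$ black-box samples are necessary and sufficient for additive error $\epsilon$. The methods of Tong et al. (2022) and Choi et al. (2026) for rare chance constraints rest on asymptotics in the tail level. Nemirovski and Shapiro (2006) avoid sampling when the cost is affine in independent variables, since its moment generating function then factorizes. A recourse function has no such factorization. Long et al. (2024) exploit supermodular recourse for moment-based ambiguity sets, in which the worst case chooses the dependence.

We consider the sample space $\Omega=\{1,\dots,\bar m\}\times\{0,1\}^d$. A scenario $\omega=(m,b)$ consists of a *regime* $m$, with probability $P_m>0$, and a vector $b$ of *shocks*. Given $m$, the shocks are independent, with rational probabilities in $(0,1)$. The problem is

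$$\min_{x\in\mathcal X}\ \varphi(x):=c^\top x+\rho_r\big(\mathcal Q(x,\omega)\big),\qquad r=\ln(1/\alpha),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n_+$ is a nonempty rational polytope, $c\ge0$, and $\mathcal Q\ge 0$ is the second-stage optimal value. The risk measure is the entropic value-at-risk of Ahmadi-Javid (2012),

$$\rho_r(Z):=\max\{\mathbb E_\nu Z \mid \mathrm{KL}(\nu\|P)\le r\},\tag{2}$$

where $\mathrm{KL}$ denotes relative entropy and $P$ is the law of $\omega$. This measure is coherent and bounds $\mathrm{CVaR}_\alpha$ from above. It assigns at least $\min\{1,r/\ln(1/p)\}$ to a unit loss of probability $p$, so even exponentially unlikely scenarios matter.

For supermodular recourse, evaluating (2) involves the partition function of a log-supermodular distribution. Ruozzi (2012) and Djolonga and Krause (2015) give variational bounds on such partition functions. Approximating them within a constant factor includes counting independent sets in bipartite graphs (#BIS), for which Liu and Yin (2026) obtain time $\exp(\widetilde O(d^{1/3}))$. Problem (1) calls for a different guarantee. The error in the log-partition function must be proportional to the relative entropy $r$, which can be far smaller than $d$.

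The closest construction to ours is that of Hazan and Jaakkola (2012). They write a log-partition function as alternating expectations and maxima, with one stage per variable, and sample it into one maximization problem of exponential size. We instead discretize the Gaussian control formula of Boué and Dupuis (1998) into logarithmically many stages. Standard sample size bounds for multistage programs grow with the dimension (Shapiro 2006), and would make the resulting tree quasi-polynomial. Our main technical step shows that $O(\epsilon^{-2})$ branches per node suffice in every dimension.

The contributions are as follows.

- We construct a submodular penalty on polynomially many scenarios that replaces relative entropy to a product distribution, up to a fixed factor $1+\epsilon$ and a small additive error (Theorem 3.1).
- For convex, supermodular, efficiently computable recourse and $\alpha\le1/2$, we approximate (1) uniformly on $\mathcal X$ and solve it in polynomial time for each fixed $\epsilon$. The error in the objective is $\epsilon$ times the risk premium, plus a tolerance that enters the running time through its logarithm (Theorem 4.1).
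- For divisible reserves and listed tie-line contingencies, we obtain a purely relative guarantee (Theorem 5.1). To our knowledge, no such polynomial-time scheme was known even for evaluating one allocation. With unit penalties, independent tie-line failures are covered if the benchmark has larger failure probabilities (Theorem 5.2).
- We prove hardness results for the three risk functionals used by Moazeni and Collado (2021), for independent tie-line failures, and for fully polynomial schemes (Theorem 6.1).

Section 2 gives background. Section 3 constructs the scenario clusters, and Section 4 turns them into an oracle. Section 5 treats the resource allocation problem, Section 6 proves the hardness results, and Section 7 concludes.

## 2. Entropic Risk Measures and Supermodular Functions

This section collects the known facts that we use. For a random cost $Z$ on a finite space and $\lambda>0$, the Gibbs variational principle states that

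$$\mathcal E_\lambda(Z):=\lambda\ln\mathbb E\,e^{Z/\lambda}=\max_\nu\{\mathbb E_\nu Z-\lambda\,\mathrm{KL}(\nu\|P)\}.\tag{3}$$

In particular, $\mathcal E_\lambda(Z)$ is nonincreasing in $\lambda$.

**Theorem 2.1 (Ahmadi-Javid 2012)** *For every $r>0$, $\ \rho_r(Z)=\inf_{\lambda>0}\{\lambda r+\mathcal E_\lambda(Z)\}$.*

Relative entropy is convex, so $r\mapsto\rho_r(Z)$ is concave and nondecreasing, with $\rho_0(Z)=\mathbb EZ$. Therefore,

$$|\rho_{r'}(Z)-\rho_r(Z)|\le\epsilon\,\big(\rho_r(Z)-\mathbb EZ\big)\quad\text{whenever } |r'-r|\le\epsilon r,\ \ 0\le\epsilon\le1.\tag{4}$$

**Definition 2.1** *A function $f$ on a product of subsets of $\mathbb R$ is* supermodular *if $f(y\vee y')+f(y\wedge y')\ge f(y)+f(y')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is* submodular *if $-f$ is supermodular.*

Supermodularity is preserved under sums, and under maximization over a subset of the coordinates when the maximum is attained (Topkis 1978). A rational-valued supermodular function on $\{0,1\}^N$ can be maximized in polynomial time from a value oracle. A Lipschitz convex function with a first-order oracle can be minimized over a rational polytope by the ellipsoid method, in time polynomial in the encoding lengths of the polytope, the Lipschitz constant, and the tolerance. See Grötschel et al. (1988) for both results.

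## 3. Nested Scenario Clusters

Let $\mu$ be the product distribution on $\{0,1\}^d$ with $\mu(b_i=1)=p_i\in(0,1)$. Formula (3) maximizes over all distributions on $2^d$ scenarios. Algorithm 1 replaces it by a maximization over lists of $K$ scenarios, arranged as the leaves of trees. The leaves below a node form a cluster, and they share that node's random perturbation and shift.

**Algorithm 1** Construction of the Cluster Penalty

*Inputs:* rational $p\in(0,1)^d$, $\epsilon\in(0,\frac12]$, $\zeta\in(0,1]$, $\beta\in(0,1)$.

Step 0: *(Parameters)* Let $h_i$ be the level that a standard normal variable exceeds with probability $p_i$. Let $\Theta\ge1+\max_i|h_i|$ be an integer. Set

$$\delta=\epsilon/4,\qquad M=\lceil2/\delta^2\rceil,\qquad L=8d\Theta/\zeta,\qquad T=\lceil32dL^2\zeta^{-2}\ln(2/\beta)\rceil.$$

Let $k$ be the least integer with $(1+\delta)^{1-k}\le(\zeta/(16dL))^2$. Define $\tau_1,\dots,\tau_k$ by $\tau_{j-1}=(1+\delta)\tau_j$ and $\sum_j\tau_j=1$.

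Step 1: *(Clusters)* Take the $M$-ary tree of depth $k$, and let $\mathcal V_j$ be its nodes at depth $j$. For $v\in\mathcal V_j$, $j\ge1$, draw independent vectors $\xi_v\sim\mathcal N(0,\tau_jI_d)$. Given *shifts* $u_v\in\mathbb R^d$, the *position* $y_v$ is the sum of $\xi_w+u_w$ over the non-root nodes $w$ on the path to $v$, including $v$.

Step 2: *(Penalty)* Let $D(y,b):=\sum_i\big([y_i-h_i]_+-b_i(y_i-h_i)\big)\ge0$. Scenarios $b^v\in\{0,1\}^d$ assigned to the leaves receive the penalty

$$\min_u\Big\{\frac L{M^k}\sum_{v\in\mathcal V_k}D(y_v,b^v)+\sum_{j=1}^k\sum_{v\in\mathcal V_j}\frac{\|u_v\|^2}{2\tau_jM^j}\Big\}.\tag{5}$$

Step 3: *(Averaging)* Build $T$ independent trees, with $K=TM^k$ leaves in total. For $\mathbf b=(b^1,\dots,b^K)$, let $C(\mathbf b)$ be the average of their penalties.

In the computation, the $h_i$ and the coordinates of the $\xi_v$ are rounded to rationals within $\zeta/(4dL(k+1))$. This changes $C$ by at most $\zeta/4$. Since $h_i^2\le2\ln(1/\min\{p_i,1-p_i\})$, we can take $\Theta$ polynomial in the encoding length of $p$.

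**Theorem 3.1** *The function $C$ is submodular and can be evaluated exactly in time polynomial in $K$ and the input length, where*

$$K\le(2d\Theta/\zeta)^{O(\epsilon^{-1}\ln(1/\epsilon))}\ln(2/\beta).$$

*For each fixed $f:\{0,1\}^d\to\mathbb R$, with probability at least $1-\beta$,*

$$\ln\mathbb E_\mu e^f-\zeta\ \le\ \max_{\mathbf b}\Big\{\frac1K\sum_{v=1}^Kf(b^v)-C(\mathbf b)\Big\}\ \le\ \frac{\ln\mathbb E_\mu e^{(1+\epsilon)f}}{1+\epsilon}+\zeta.\tag{6}$$

Inequality (6) needs no assumption on $f$, not even a bound on its range. When $f$ is supermodular, the middle term is a supermodular maximization in $dK$ binary variables. The proof of Theorem 3.1 is given in subsection 3.3.

### 3.1. Gaussian Inequalities

Let $V$ be a Lipschitz function on a Euclidean space, $A=\Lambda\Lambda^\top$ a positive semidefinite matrix, $\xi$ a standard normal vector, and $\theta>0$. Define

$$\mathsf N_AV(y):=\mathbb E\,V(y+\Lambda\xi),\qquad \mathsf R^\theta_AV(y):=\theta^{-1}\ln\mathbb E\,e^{\theta V(y+\Lambda\xi)},$$

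$$\mathsf S_AV(y):=\max_u\big\{V(y+\Lambda u)-\tfrac12\|u\|^2\big\},$$

and set $\mathsf R^0_A:=\mathsf N_A$. A scalar subscript $a$ stands for $aI$. These operators depend on $\Lambda$ only through $A$. They are monotone, commute with adding constants, and preserve Lipschitz constants. Moreover, $\mathsf R^\theta_A\mathsf R^\theta_B=\mathsf R^\theta_{A+B}$, and $\mathsf R^\theta_A$ is nondecreasing in $\theta\ge0$. Inequalities between operators are understood pointwise, for every $V$.

**Lemma 3.1** *Let $\theta>0$, $\theta'\ge0$, and $0\le a<\sigma$, and let $A,B$ be positive semidefinite. Then*

(a) $\ \mathsf R^\theta_A\le\mathsf N_A\mathsf S_{\theta A}$;

(b) $\ \mathsf S_{\theta A}\mathsf R^{\theta'}_A\le\mathsf R^{\theta+\theta'}_A$;

(c) $\ \mathsf R^\theta_\sigma\le\mathsf N_a\mathsf R_{\sigma-a}^{\theta\sigma/(\sigma-a)}$;

(d) $\ \mathsf N_B\mathsf S_{\theta A}\mathsf N_A\le\mathsf N_A\mathsf S_{\theta A}\mathsf R^\theta_B$.

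Part (a) is the dual form (Bobkov and Götze 1999) of Talagrand's transportation inequality. Part (b) is the Gaussian case of the Harnack inequality of Wang (1997).

**Proof.** Fix $y$ and put $W(z):=V(y+\Lambda z)$.

(a) Talagrand (1996) shows that any law $\nu$ admits a coupling of $\xi'\sim\nu$ with $\xi$ such that $\mathbb E\|\xi'-\xi\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Take the law $\nu$ whose density with respect to $\mathcal N(0,I)$ is proportional to $e^{\theta W}$. Then

$$\mathsf R^\theta_AV(y)=\mathbb E\,W(\xi')-\frac{\mathrm{KL}(\nu\|\mathcal N(0,I))}\theta\le\mathbb E\Big[W(\xi')-\frac{\|\xi'-\xi\|^2}{2\theta}\Big]\le\mathsf N_A\mathsf S_{\theta A}V(y).$$

(b) For $\theta'>0$, a change of variables and Hölder's inequality give

$$\mathbb E\,e^{\theta'W(\xi+u)}=\mathbb E\big[e^{\theta'W(\xi)}e^{u^\top\xi-\|u\|^2/2}\big]\le\big(\mathbb E\,e^{(\theta+\theta')W(\xi)}\big)^{\frac{\theta'}{\theta+\theta'}}e^{\frac{\theta'}{2\theta}\|u\|^2}.$$

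Take logarithms, divide by $\theta'$, subtract $\|u\|^2/(2\theta)$, and maximize over $u$. The case $\theta'=0$ follows by letting $\theta'\downarrow0$.

(c) The case $a=0$ is trivial. Otherwise, (a) gives $\mathsf R^\theta_\sigma=\mathsf R^\theta_a\mathsf R^\theta_{\sigma-a}\le\mathsf N_a\mathsf S_{\theta a}\mathsf R^\theta_{\sigma-a}$. Now apply (b) to the last two operators.

(d) Using (b) with $\theta'=0$, then $\mathsf N_B\le\mathsf R_B^\theta$, and finally (a), we get

$$\mathsf N_B\mathsf S_{\theta A}\mathsf N_A\le\mathsf R^\theta_B\mathsf R^\theta_A=\mathsf R^\theta_A\mathsf R^\theta_B\le\mathsf N_A\mathsf S_{\theta A}\mathsf R^\theta_B.\qquad\square$$

On the left of (d), the maximizer sees the noise with covariance $B$. On the right it does not. This exchange takes the place of a uniform law of large numbers, and it does not involve the dimension.

### 3.2. The Value of a Tree

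For a Lipschitz function $F:\mathbb R^d\to\mathbb R$, define the value of one tree, before rounding, by

$$\Gamma(F):=\max_u\Big\{\frac1{M^k}\sum_{v\in\mathcal V_k}F(y_v)-\sum_{j=1}^k\sum_{v\in\mathcal V_j}\frac{\|u_v\|^2}{2\tau_jM^j}\Big\}.$$

The shifts are chosen with full knowledge of the sampled tree. The next result shows that this knowledge is worth little.

**Proposition 3.1** *Let $F$ be $\ell$-Lipschitz, $\xi\sim\mathcal N(0,I_d)$, and $\kappa=1+\epsilon$. Then*

$$\ln\mathbb E\,e^{F(\xi)}\ \le\ \mathbb E\,\Gamma(F)\ \le\ \kappa^{-1}\ln\mathbb E\,e^{\kappa F(\xi)}+2\ell\sqrt{d\tau_k}+\ell^2\tau_k.$$

**Proof.** Consider a tree of depth $j$ whose noise has variance $\sigma_i$ at depth $i$, and which has no shifts at depth $j$. For $\sigma=(\sigma_1,\dots,\sigma_j)$, let

$$J_j(\sigma;W):=\mathbb E\max_u\Big\{\frac1{M^j}\sum_{v\in\mathcal V_j}W(y_v)-\sum_{i<j}\sum_{v\in\mathcal V_i}\frac{\|u_v\|^2}{2\tau_iM^i}\Big\}.$$

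This quantity is monotone in $W$ and commutes with adding constants. We have $\mathbb E\,\Gamma(F)=J_k(\tau;\mathsf S_{\tau_k}F)$ and $J_1(\sigma;W)=\mathsf N_{\sigma_1}W(0)$.

**Part 1:** *Lower bound.* Moving the expectation over the depth-$j$ noise inside the maximum can only decrease $J_j$. Together with Lemma 3.1(a), this gives

$$J_j(\tau;\mathsf S_{\tau_j}V)\ge J_{j-1}(\tau;\mathsf S_{\tau_{j-1}}\mathsf N_{\tau_j}\mathsf S_{\tau_j}V)\ge J_{j-1}(\tau;\mathsf S_{\tau_{j-1}}\mathsf R^1_{\tau_j}V).$$

Iterate down to $j=1$ and apply Lemma 3.1(a) once more. The result is $\mathbb E\,\Gamma(F)\ge\mathsf R^1_{\tau_1}\cdots\mathsf R^1_{\tau_k}F(0)=\mathsf R^1_1F(0)$.

**Part 2:** *Removing one level.* For $1\le i<j$, put $a_{ij}:=\tau_i/(\delta M^{j-i})$ and $a_j:=\sum_{i<j}a_{ij}$, with $a_1=0$. We claim that for $j\ge2$,

$$J_j(\sigma;\mathsf N_{a_j}V)\le J_{j-1}\big(\sigma';\mathsf S_{\tau_{j-1}}\mathsf R^\delta_{\sigma_j}V\big),\qquad\sigma'_i:=\sigma_i+a_{ij}.\tag{7}$$

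To prove (7), stack the positions of the depth-$j$ nodes into one vector $Y$, and write $W^\oplus(Y):=\sum_{v\in\mathcal V_j}W(y_v)$. Let $E_i$ be the block matrix whose $(v,w)$ block is $I_d$ if $v$ and $w$ have the same ancestor at depth $i$, and zero otherwise. Put

$$A:=\sum_{i<j}a_{ij}E_i,\qquad\Sigma:=\sum_{i<j}\sigma_iE_i.$$

The noise in $Y$ has covariance $\Sigma+\sigma_jI$. After the objective is multiplied by $M^j$, a shift at depth $i$ costs $\|u_v\|^2/(2\delta a_{ij})$. Hence

$$M^jJ_j(\sigma;W)=\mathsf N_\Sigma\mathsf N_{\sigma_jI}\mathsf S_{\delta A}W^\oplus(0).$$

Every diagonal block of $A$ equals $a_jI_d$, so $(\mathsf N_{a_j}V)^\oplus=\mathsf N_AV^\oplus$. By independence, $\mathsf R^\delta_{\sigma_jI}V^\oplus=(\mathsf R^\delta_{\sigma_j}V)^\oplus$. Lemma 3.1(d) therefore yields

$$M^jJ_j(\sigma;\mathsf N_{a_j}V)\le\mathsf N_{\Sigma+A}\mathsf S_{\delta A}(\mathsf R^\delta_{\sigma_j}V)^\oplus(0).$$

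On the right, the noise has variance $\sigma'_i$ at depth $i<j$, and there is no noise at depth $j$. The $M$ children of each node in $\mathcal V_{j-1}$ thus share its position. Maximizing over the shift of that node produces $\mathsf S_{\tau_{j-1}}$, which proves (7).

**Part 3:** *Upper bound.* Since $\delta\le1/8$ and $M\ge2/\delta^2$,

$$a_j\le\frac{\tau_j}\delta\sum_{i\ge1}\Big(\frac{1+\delta}M\Big)^i\le\frac23\delta\tau_j,\qquad\text{and so}\qquad a_{j-1}\le\delta\tau_j.\tag{8}$$

We show, by downward induction on $j$, that there are $\sigma_i\ge\tau_i$ and $w\ge0$ with

$$J_k(\tau;\mathsf N_{a_k}F)\le J_j(\sigma;\mathsf N_{a_j}\mathsf R^\kappa_wF),\qquad\sum_{i\le j}\sigma_i+a_j+w=1+a_k.\tag{9}$$

For $j=k$, take $\sigma=\tau$ and $w=0$. Suppose that (9) holds for some $j\ge2$. We have $\tau_{j-1}/\sigma_j\le1+\delta$, $a_{j-1}\le\delta\sigma_j$, and $(1+2\delta)/(1-\delta)\le\kappa$. Parts (b) and (c) of Lemma 3.1 then give

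$$\mathsf S_{\tau_{j-1}}\mathsf R^\delta_{\sigma_j}\le\mathsf R^{1+2\delta}_{\sigma_j}\le\mathsf N_{a_{j-1}}\mathsf R^\kappa_{\sigma_j-a_{j-1}}.$$

Combining this with (7) proves the inequality in (9) for $j-1$, with variances $\sigma'$ and $w'=w+\sigma_j-a_{j-1}$. The equality is preserved because $\sum_{i<j}\sigma_i'=\sum_{i<j}\sigma_i+a_j$.

At $j=1$, we obtain $J_k(\tau;\mathsf N_{a_k}F)\le\mathsf N_{\sigma_1}\mathsf R^\kappa_wF(0)\le\mathsf R^\kappa_1\mathsf R^\kappa_{a_k}F(0)$. Finally, $\kappa a_k\le\tau_k$ by (8), so the Lipschitz property and Lemma 3.1(a) give

$$\mathsf S_{\tau_k}F\le\mathsf N_{a_k}F+\ell\sqrt{d\tau_k}+\tfrac12\ell^2\tau_k,\qquad\mathsf R^\kappa_{a_k}F\le\mathsf N_{a_k}\mathsf S_{\kappa a_k}F\le F+\ell\sqrt{d\tau_k}+\tfrac12\ell^2\tau_k.$$

These three inequalities imply the upper bound. □

### 3.3. Proof of Theorem 3.1

**Part 1:** *Structure of $C$.* The bound on $K$ follows from $k=O(\epsilon^{-1}\ln(2d\Theta/\zeta))$ and $M=O(\epsilon^{-2})$. Problem (5) can be written as a convex quadratic program with rational data, so it is solvable exactly in polynomial time (Kozlov et al. 1980).

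Let $z_v$ be the sum of the shifts on the path to $v$. Then $u_v=z_v-z_{v^-}$, where $v^-$ is the parent of $v$ and $z$ vanishes at the root. In the variables $(z,\mathbf b)$, the objective of (5) is a sum of univariate functions and of positive multiples of $(z_{v,i}-z_{v^-,i})^2$ and $-b^v_iz_{v,i}$. Each of these is submodular. Minimizing over $z$ shows that $C$ is submodular.

**Part 2:** *Passing to Gaussian variables.* Define

$$F(y):=\max_b\{f(b)-L\,D(y,b)\}.$$

This function is $\ell$-Lipschitz with $\ell=L\sqrt d$. Before rounding, the middle term of (6) is the average of $T$ independent copies of $\Gamma(F)$.

The vector $b(\xi)$ with coordinates $\mathbf 1\{\xi_i>h_i\}$ has law $\mu$, and $D(\xi,b(\xi))=0$. Therefore $\mathbb E\,e^{F(\xi)}\ge\mathbb E_\mu e^f$.

Let $\phi$ be the standard normal density. The Mills ratio bound $\mathbb P(\xi_i>t)\ge\phi(t)/(1+t)$ for $t\ge0$ (Birnbaum 1942) implies $\phi(h_i)\le\Theta\min\{p_i,1-p_i\}$. Since $L\ge2\Theta$,

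$$\mathbb E\,e^{-L[h_i-\xi_i]_+}=p_i+\int_0^\infty e^{-Lt}\phi(h_i-t)\,dt\le p_i+\frac{\phi(h_i)}{L-|h_i|}\le p_i\Big(1+\frac{2\Theta}L\Big).$$

Symmetrically, $\mathbb E\,e^{-L[\xi_i-h_i]_+}\le(1-p_i)(1+2\Theta/L)$. Bounding the maximum in $F$ by a sum, and using $\kappa=1+\epsilon\ge1$, we get

$$\mathbb E\,e^{\kappa F(\xi)}\le\sum_be^{\kappa f(b)}\,\mathbb E\,e^{-LD(\xi,b)}\le e^{\zeta/4}\,\mathbb E_\mu e^{\kappa f}.$$

The choice of $k$ ensures $2\ell\sqrt{d\tau_k}+\ell^2\tau_k\le\zeta/4$. Proposition 3.1 now gives

$$\ln\mathbb E_\mu e^f\le\mathbb E\,\Gamma(F)\le\kappa^{-1}\ln\mathbb E_\mu e^{\kappa f}+\zeta/2.$$

**Part 3:** *Concentration.* As a function of the standardized noise, $\Gamma(F)$ has Lipschitz constant at most $\ell(\sum_j\tau_jM^{-j})^{1/2}\le\ell$. By Gaussian concentration (Boucheron et al. 2013, Theorem 5.6), the average of $T$ copies deviates from its mean by more than $\zeta/4$ with probability at most $2\exp(-T\zeta^2/(32\ell^2))\le\beta$. Rounding contributes at most $\zeta/4$ more. □

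## 4. Risk-Averse Inexact Oracle

This section applies Theorem 3.1 to problem (1). We make two assumptions on the second stage.

[A] For a given integer $U$ and every $\omega$, the function $\mathcal Q(\cdot,\omega):\mathcal X\to[0,U]$ is convex and $U$-Lipschitz. At rational points, its value and a subgradient of norm at most $U$ are rational and computable in polynomial time.

[B] For every $x\in\mathcal X$ and every regime $m$, the function $b\mapsto\mathcal Q(x,m,b)$ is supermodular.

Fix a tolerance $\eta>0$. Let $s\ge\max\{n,d,\bar m\}$ be the binary encoding length of the input, including $\alpha$, $U$, $\epsilon$, and $\eta$. In particular, $r\le s$. We treat the multiplier in Theorem 2.1 as a first-stage variable in the interval $[\lambda_0,\lambda_1]$, where $\lambda_0=\eta/(s+1)$ and $\lambda_1=\lambda_0+2U$. Algorithm 1 is run once for each regime, with a common $\Theta$, and produces penalties $C_m$.

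**Algorithm 2** Risk-Averse Inexact Oracle

*Inputs:* $x\in\mathcal X$, $\lambda\in[\lambda_0,\lambda_1]$, penalties $C_1,\dots,C_{\bar m}$.

Step 1: *(Scenario selection)* For each $m$, use supermodular maximization to find a maximizer $\mathbf b_m$ of

$$H_m(x,\lambda):=\max_{\mathbf b}\Big\{\frac1K\sum_{v=1}^K\mathcal Q(x,m,b^v)-\lambda C_m(\mathbf b)\Big\}.$$

Step 2: *(Regime weights)* Compute probabilities $w_m$ proportional to $P_me^{H_m/\lambda}$.

Step 3: *(Estimates)* Return $\Phi(x,\lambda):=c^\top x+\lambda r+\lambda\ln\sum_mP_me^{H_m/\lambda}$ and the vector

$$\Big(c+\sum_m\frac{w_m}K\sum_v\mathcal Q'(x,m,b_m^v),\quad r-\sum_mw_m\big[C_m(\mathbf b_m)+\ln(w_m/P_m)\big]\Big),$$

where $\mathcal Q'$ is the subgradient supplied by [A].

Define $\widetilde\varphi(x):=\min_{\lambda\in[\lambda_0,\lambda_1]}\Phi(x,\lambda)$.

**Theorem 4.1** *Assume* [A] *and* [B]*, and let $\alpha,\epsilon\in(0,\frac12]$. The function $\Phi$ is convex, and Algorithm 2 returns its value and a subgradient. With the parameters given in the proof, with probability at least $1-2^{-s}$,*

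$$|\widetilde\varphi(x)-\varphi(x)|\le\epsilon\,\big(\rho_r(\mathcal Q(x,\omega))-\mathbb E\,\mathcal Q(x,\omega)\big)+\eta\qquad\text{for all }x\in\mathcal X.\tag{10}$$

*On this event, the ellipsoid method applied to $\Phi$ finds $\widehat x\in\mathcal X$ with*

$$\varphi(\widehat x)\le(1+4\epsilon)\min_{x\in\mathcal X}\varphi(x)+4\eta.$$

*The total running time is $(s/\epsilon)^{O(\epsilon^{-1}\ln(1/\epsilon))}$.*

By (10), values of $\widetilde\varphi$ are within $\epsilon^*=\epsilon U+\eta$ of those of $\varphi$, and subgradients of $\widetilde\varphi$ are $2\epsilon^*$-subgradients of $\varphi$. These are the oracle conditions of Kiwiel (2006) and Moazeni and Collado (2021).

### 4.1. Proof of Theorem 4.1

**Part 1:** *Convexity.* Applying (3) to the regimes gives

$$\Phi(x,\lambda)=c^\top x+\lambda r+\max_{w,\,(\mathbf b_m)}\sum_mw_m\Big[\frac1K\sum_v\mathcal Q(x,m,b^v_m)-\lambda C_m(\mathbf b_m)-\lambda\ln\frac{w_m}{P_m}\Big],$$

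where $w$ ranges over probability vectors. This is a maximum of convex functions of $(x,\lambda)$. Algorithm 2 returns a subgradient of one that attains the maximum.

**Part 2:** *A uniform bound.* Put $\kappa=1+\epsilon/2$ and $\zeta=\epsilon/8$. Consider the functions $b\mapsto\mathcal Q(x,m,b)/\lambda$ for $x\in\mathcal X$ and $\lambda\in[\lambda_0,\lambda_1]$. By [A], they depend on the $n+1$ parameters $(x,1/\lambda)$ with Lipschitz constant $2^{\mathrm{poly}(s)}$ in the supremum norm. The parameter set has diameter at most $2^{\mathrm{poly}(s)}$. For each $m$, the family therefore has a $\zeta/4$-net of size at most $N=2^{\mathrm{poly}(s)}$.

Run Algorithm 1 with the inputs $\epsilon/2$, $\zeta/2$, and $\beta=2^{-s}/(\bar mN)$. All three terms of (6) are 1-Lipschitz in $f$ in the supremum norm. Write $\mathcal E^m_\lambda$ for (3) conditional on regime $m$, and $\mathcal Q$ for $\mathcal Q(x,\cdot)$. A union bound shows that, with probability at least $1-2^{-s}$,

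$$\mathcal E^m_\lambda(\mathcal Q)-\lambda\zeta\le H_m(x,\lambda)\le\mathcal E^m_{\lambda/\kappa}(\mathcal Q)+\lambda\zeta\qquad\text{for all }m,x,\lambda.\tag{11}$$

Now aggregate over $m$ as in Step 3. For the upper bound, replacing $\lambda$ by $\lambda/\kappa$ in this aggregation only increases it. Hence

$$\lambda(r-\zeta)+\mathcal E_\lambda(\mathcal Q)\ \le\ \Phi(x,\lambda)-c^\top x\ \le\ \psi(\lambda):=\lambda(r+\zeta)+\mathcal E_{\lambda/\kappa}(\mathcal Q).\tag{12}$$

**Part 3:** *Minimizing over $\lambda$.* By Theorem 2.1, the left side of (12) is at least $\rho_{r-\zeta}(\mathcal Q)$, and $\inf_{\lambda>0}\psi(\lambda)=\rho_{\kappa(r+\zeta)}(\mathcal Q)\le U$.

Since $r\ge\ln2$, every $\lambda>\lambda_1$ has $\psi(\lambda)\ge\lambda_1r>U$. For $\lambda<\lambda_0$, monotonicity of $\mathcal E$ gives $\psi(\lambda_0)\le\psi(\lambda)+\lambda_0(r+\zeta)\le\psi(\lambda)+\eta$. Restricting $\lambda$ to $[\lambda_0,\lambda_1]$ thus costs at most $\eta$, and

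$$\rho_{r-\zeta}(\mathcal Q)\le\widetilde\varphi(x)-c^\top x\le\rho_{\kappa(r+\zeta)}(\mathcal Q)+\eta.$$

Both radii lie within $\epsilon r$ of $r$, because $\zeta\le\epsilon r/4$. Inequality (4) now yields (10).

**Part 4:** *Optimization.* Here $K=(s/\epsilon)^{O(\epsilon^{-1}\ln(1/\epsilon))}$. Step 1 of Algorithm 2 is exact and takes time polynomial in $K$ and $s$, by [B] and Theorem 3.1. Steps 2 and 3 can be carried out to any polynomial number of bits. The ellipsoid method therefore finds $\widehat x$ with $\widetilde\varphi(\widehat x)\le\min\widetilde\varphi+\eta$ within the stated time.

Costs are nonnegative, so the risk premium in (10) is at most $\varphi(x)$. It follows that $(1-\epsilon)\varphi(\widehat x)\le(1+\epsilon)\min\varphi+2\eta$, where we used that the lower bound on $\widetilde\varphi$ in Part 3 has no $\eta$ term. The claim follows from $\epsilon\le1/2$. □

## 5. Resource Allocation for Contingency Planning

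This section specializes the oracle to the network recourse of Moazeni and Collado (2021).

### 5.1. The Model

The network has areas $1,\dots,n$ and a set $E$ of tie-lines. The feasible allocations are $\mathcal X=\{x\ge0\mid\sum_ix_i\le B\}$, and a unit of reserve in area $i$ has capacity $G_i\ge0$. Each regime specifies the following nonnegative rational data:

- $t_{ij}$: the capacity of tie-line $\{i,j\}$;
- $c^l_i$: the penalty per unit of unserved demand in area $i$;
- $l_i(b)$: the load in area $i$, an explicitly given polynomial in $b$ with nonnegative coefficients;
- $g_i(b)$: the generation in area $i$, a constant minus such a polynomial.

Shocks thus raise loads and lower generation, and one shock may affect many areas. Arbitrary independent finite distributions of loads and generation are included. For example, a load with values $v_0<\dots<v_q$ is $v_0+\sum_j(v_j-v_{j-1})b_1\cdots b_j$ for suitable shock probabilities. Tie-line contingencies are listed among the regimes.

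With net flows $y_{ij}=-y_{ji}$, the second-stage problem is

$$\begin{aligned}\mathcal Q(x,\omega)=\min\ &\sum_ic^l_i(l_i-y_{L,i})\\ \text{s.t. }\ &0\le y_{G,i}\le g_i+G_ix_i,\qquad0\le y_{L,i}\le l_i,\qquad|y_{ij}|\le t_{ij},\\ &y_{G,i}+\textstyle\sum_jy_{ji}=y_{L,i}.\end{aligned}$$

### 5.2. Application of the Risk-Averse Inexact Oracle

**Theorem 5.1** *Consider the model of subsection 5.1 with $\alpha,\epsilon\in(0,\frac12]$, and let $\varphi^*$ be the optimal value of* (1)*. In time $(s/\epsilon)^{O(\epsilon^{-1}\ln(1/\epsilon))}$, a randomized algorithm returns an allocation $\widehat x\in\mathcal X$ and a number $\widehat\varphi$ such that, with probability at least $1-2^{-s}$,*

$$\varphi(\widehat x)\le(1+\epsilon)\varphi^*\qquad\text{and}\qquad|\widehat\varphi-\varphi^*|\le\epsilon\varphi^*.$$

**Proof.** Let $\bar c$ be the largest penalty. Dualize the conservation constraints with multipliers $\pi_i$. Clipping the multipliers to $[0,\bar c]$ does not decrease the dual objective, so

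$$\mathcal Q(x,\omega)=\max_{\pi\in[0,\bar c]^n}\ \sum_i\big[l_i(b)\min\{c^l_i,\pi_i\}-(g_i(b)+G_ix_i)\pi_i\big]-\sum_{\{i,j\}\in E}t_{ij}|\pi_i-\pi_j|.\tag{13}$$

This formula and linear programming give [A], with $U$ of polynomial encoding length.

The functions $l_i$ and $-g_i$ are nondecreasing and supermodular. Their products with nonnegative nondecreasing functions of $\pi_i$ are therefore supermodular in $(b,\pi)$. So is $-|\pi_i-\pi_j|$. Maximizing over $\pi$ proves [B].

It remains to choose $\eta$. By (13), $\mathcal Q$ is nondecreasing in $b$. The worst-case value $\varphi_\infty:=\min_x\{c^\top x+\max_\omega\mathcal Q(x,\omega)\}$ is thus given by a linear program with one scenario per regime. If $\varphi_\infty=0$, its solution is optimal for (1). Otherwise, let $P_{\min}$ be the smallest scenario probability. Since $\rho_r\ge\mathbb E$, we have $\varphi^*\ge P_{\min}\varphi_\infty$. Apply Theorem 4.1 with accuracy $\epsilon/8$ and with $\eta=\epsilon P_{\min}\varphi_\infty/8$, which has polynomial encoding length. Let $\widehat\varphi$ be the computed minimum of $\Phi$. □

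When all penalties equal one, write $\chi_i=l_i-g_i-G_ix_i$ for the net load. Thresholding $\pi$ at a uniformly random level in (13) gives the cut formula

$$\mathcal Q=\max_{\pi\in\{0,1\}^n}\ \sum_i\chi_i\pi_i-\sum_{\{i,j\}\in E}t_{ij}|\pi_i-\pi_j|.\tag{14}$$

### 5.3. Independent Tie-Line Failures

Suppose that each tie-line $e$ also loses its entire capacity with probability $q_e\in(0,1)$, independently of everything else. Let $\varphi_q$ denote the resulting objective. Assumption [B] fails for these new shocks. We can still compete with the best plan for a less reliable network.

**Theorem 5.2** *Assume unit penalties, $\alpha,\epsilon\in(0,\frac12]$, and $\eta>0$. Put $q'_e=\min\{1,3q_e/\epsilon\}$. In time $(s/\epsilon)^{O(\epsilon^{-1}\ln(1/\epsilon))}$, with probability at least $1-2^{1-s}$, one can find $\widehat x\in\mathcal X$ with*

$$\varphi_q(\widehat x)\le(1+4\epsilon)\min_{x\in\mathcal X}\varphi_{q'}(x)+4\eta.$$

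**Proof.** We use random perturbations in the manner of Hazan and Jaakkola (2012). Let $\gamma_e=[\ln(\upsilon_e/q_e)]_+$, with independent $\upsilon_e$ uniform on $(0,1)$, and let $\kappa=1+\epsilon/2$. For every nondecreasing function $f$ of the set $S$ of failed lines,

$$\ln\mathbb E_{S\sim q}\,e^{f(S)}\ \le\ \mathbb E_\gamma\max_S\Big\{f(S)-\sum_{e\in S}\gamma_e\Big\}\ \le\ \kappa^{-1}\ln\mathbb E_{S\sim q'}\,e^{\kappa f(S)}.\tag{15}$$

For one line with increment $\Delta\ge0$, the first inequality is

$$\ln(1-q+qe^\Delta)\le\int_0^\Delta\min\{1,qe^t\}\,dt=\mathbb E[\Delta-\gamma]_+.$$

Apply it to one line at a time, and then move all expectations outside the maxima.

For the second inequality, given $\gamma$, let the lines fail independently with probabilities $e^{-\kappa\gamma_e}$. By monotonicity, the conditional mean of $e^{\kappa f}$ is at least $\exp(\kappa[f(S)-\sum_{e\in S}\gamma_e])$ for every $S$. Unconditionally, the lines fail independently with probabilities $\mathbb E\,e^{-\kappa\gamma_e}\le\min\{1,q_e\kappa/(\kappa-1)\}\le q'_e$. Jensen's inequality and monotonicity complete (15).

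Now set

$$\mathcal Q^\gamma(x,\lambda,m,b):=\max_S\Big\{\mathcal Q(x,m,b,S)-\lambda\sum_{e\in S}\gamma_e\Big\}.$$

This function is convex in $(x,\lambda)$. By (14), it is the recourse value for the capacities $\min\{t_e,\lambda\gamma_e\}$. It is therefore supermodular in $b$, and a minimum cut gives its value and a subgradient.

As $\gamma$ varies, $\mathcal Q^\gamma/\lambda$ stays in an interval of length $\sum_e\ln(1/q_e)$. Apply Hoeffding's inequality with a union bound over all $(m,b)$ and over a net of $(x,1/\lambda)$, as in subsection 4.1. With probability at least $1-2^{-s}$, the average $\overline{\mathcal Q}$ over $\mathrm{poly}(s/\epsilon)$ finely rounded samples of $\gamma$ is everywhere within $\lambda\zeta/2$ of $\mathbb E_\gamma\mathcal Q^\gamma$, where $\zeta=\epsilon/8$.

Run Algorithm 2 on $\overline{\mathcal Q}$, including its dependence on $\lambda$ in the subgradient, and halve $\zeta$ in Part 2 of subsection 4.1. By (15), inequality (11) holds with failure probabilities $q$ on the left and $q'$ on the right. The rest of that proof gives $(1-\epsilon)\varphi_q\le\widetilde\varphi\le(1+\epsilon)\varphi_{q'}+\eta$, and the claim follows. □

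### 5.4. First-Stage Integrality Constraints

The theorems above concern divisible reserves. By (13), rounding $\widehat x$ down gives a feasible integer allocation and raises the objective by at most $\bar c\sum_iG_i$. Since (10) is uniform, Algorithm 2 can also serve an integer master problem with the same accuracy.

No purely relative polynomial-time guarantee is possible for integer allocations unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given a hitting set instance, let $c=0$ and create one area with $G_i=1$ for each element. In regime $m$, connect a unit load, which cannot hold reserves, to the elements of the $m$th set. The optimal value is zero exactly when a hitting set of size at most $B$ exists.

## 6. Computational Hardness

This section shows why Theorem 5.1 takes its present form. Throughout, $B=0$ and all penalties equal one. The optimal value is then the risk of (14).

**Theorem 6.1**

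(a) *In the model of subsection 5.1, it is NP-hard to approximate within any constant factor the expectation of $\mathcal Q$, its mean-upper semideviation with coefficient in $[0,1]$, or its CVaR at a fixed level.*

(b) *There is $\epsilon_0>0$ such that approximating $\rho_r(\mathcal Q)$ to relative error $\epsilon_0$, with $\alpha\le\frac12$ part of the input, is NP-hard under Turing reductions when some tie-lines fail independently with probability $\frac12$. This holds with deterministic loads and generation.*

(c) *If the value in Theorem 5.1 could be approximated in randomized time polynomial in $s$ and $1/\epsilon$, then #BIS would have a fully polynomial randomized approximation scheme.*

Whether #BIS has such a scheme is a question raised by Dyer et al. (2004).

**Proof.** We use two observations. First, if $Z$ is a function of $d$ independent fair bits, then

$$\log_2\mathbb E\,2^Z-1\ \le\ \max_{j=1,\dots,d}\{\rho_{j\ln2}(Z)-j\}\ \le\ \log_2\mathbb E\,2^Z.\tag{16}$$

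Both inequalities follow from (3) with $\lambda=1/\ln2$. For the first, round the relative entropy of the maximizer up to a positive multiple of $\ln2$.

Second, take a line $\{i,j\}$ of capacity $\frac12$, and add $-\frac12$ to $\chi_i$ and $\frac12$ to $\chi_j$. This contributes $-[\pi_i-\pi_j]_+$ to (14), and we call it an *arc* $(i,j)$. Given a bipartite graph with sides $\mathcal A$ and $\mathcal B$, give each $w\in\mathcal B$ net load $1$, and each $u\in\mathcal A$ net load $-\deg(u)(1-b_u)$. Add an arc $(w,u)$ for each edge. In (14) it is optimal to take $\pi_u=b_u$, so the recourse value is

$$\mathcal Q_0(b)=\#\{w\in\mathcal B\mid b_u=1\text{ for all neighbors }u\text{ of }w\}.\tag{17}$$

**Part (a).** Given a graph on $d$ vertices and an integer $h\ge2$, let $\mathcal A$ be its vertices and $\mathcal B$ its edges, joined by incidence. Add a hub with net load $1-\binom h2$, and an arc from each $w\in\mathcal B$ to the hub. Then $\mathcal Q=[\mathcal Q_0-\binom h2+1]_+$. Give each shock probability $p=2^{-4d}$.

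If the graph has a clique of size $h$, then $\mathbb E\mathcal Q\ge p^h$. Otherwise, $\mathcal Q>0$ requires at least $h+1$ shocks, and $\mathbb E\mathcal Q\le d^22^dp^{h+1}\le2^{-d}p^h$. Each of the three risk functionals lies between $\mathbb E\mathcal Q$ and a constant multiple of it. This proves (a).

**Part (b).** We reduce from maximum cut in a graph with $m$ edges and no isolated vertices. Each vertex becomes a *terminal* area with net load zero.

For an edge $\{i,j\}$, a *gadget* consists of areas $u,u',v$ with net loads $4,4,-6$. It has reliable unit lines $\{i,u\}$ and $\{j,u'\}$. It also has lines $\{u,v\}$ and $\{u',v\}$ of capacity $5$, each of which fails with probability $\frac12$.

Fix $\pi_i,\pi_j$, and put $a=3+2\pi_i$ and $a'=3+2\pi_j$. Maximize over the three internal variables. In the four states of the unreliable lines, the gadget contributes $-\pi_i-\pi_j$ plus

$$a+a',\qquad a,\qquad a',\qquad a+a'-6.$$

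The mean of $2^{\text{contribution}}$ is therefore $\frac{81}4$, $\frac{150}4$, or $\frac{276}4$, according as $\pi_i+\pi_j$ is $0$, $1$, or $2$.

A *mirror gadget* has its net loads negated. Substituting $1-\pi$ for $\pi$ shows that its contribution is that of a gadget at $(1-\pi_i,1-\pi_j)$, minus $2$. For a gadget together with an independent mirror, the mean is $w_0=81\cdot276/64$ if $\pi_i=\pi_j$, and $\vartheta w_0$ otherwise, where

$$\vartheta=\frac{150^2}{81\cdot276}=\frac{625}{621}>1.$$

Attach $h$ such pairs to each edge. There are at most $2^{2m}$ terminal assignments. The expectation of a maximum of nonnegative variables lies between their largest expectation and the sum of their expectations. Hence

$$0\le\log_2\mathbb E\,2^{\mathcal Q}-hm\log_2w_0-h\cdot\mathrm{MaxCut}\cdot\log_2\vartheta\le2m.$$

Moreover, $0\le\mathcal Q\le14hm$. By (16), approximating each $\rho_{j\ln2}(\mathcal Q)$ to relative error $\epsilon_0$ determines $\mathrm{MaxCut}$ within

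$$\frac{2m+1+14\epsilon_0hm}{h\log_2\vartheta}.$$

This is at most $m/100$ for suitable absolute constants $h$ and $\epsilon_0$. Since $\mathrm{MaxCut}\ge m/2$, the relative error is at most $2\%$. Approximating maximum cut within a factor smaller than $17/16$ is NP-hard (Håstad 2001), which proves (b).

**Part (c).** With fair shocks in (17), the number of independent sets of the bipartite graph equals $2^{|\mathcal A|}\,\mathbb E\,2^{\mathcal Q_0}$. With $\epsilon=1/(2|\mathcal B|)$, inequality (16) gives its base-two logarithm within $2$. Applying this to $t$ disjoint copies of the graph reduces the error to $2/t$. □

## 7. Conclusion

This paper shows that two-stage programs with convex, supermodular recourse and conditionally independent shocks admit a randomized polynomial-time approximation scheme under the entropic value-at-risk, at tail levels $\alpha\le1/2$. For divisible reserves in a network with listed tie-line contingencies, the guarantee is purely relative and holds however rare the disruptions are. In the same model, expectation and CVaR are NP-hard to approximate within any constant factor.

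The result is theoretical. The exponent in the running time is large, and we report no computations. Two questions remain open: whether much smaller trees suffice on practical networks, and whether independent tie-line failures admit a constant-factor approximation without raising their probabilities in the benchmark.

## References

Ahmadi-Javid, A. 2012. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications* **155**(3) 1105–1123.

Birnbaum, Z. W. 1942. An inequality for Mill's ratio. *Annals of Mathematical Statistics* **13**(2) 245–246.

Bobkov, S. G., F. Götze. 1999. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* **163**(1) 1–28.

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Boué, M., P. Dupuis. 1998. A variational representation for certain functionals of Brownian motion. *Annals of Probability* **26**(4) 1641–1659.

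Choi, J., A. Deo, C. Lagoa, A. Subramanyam. 2026. Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

Djolonga, J., A. Krause. 2015. Scalable variational inference in log-supermodular models. arXiv:1502.06531.

Dyer, M., L. A. Goldberg, C. Greenhill, M. Jerrum. 2004. The relative complexity of approximate counting problems. *Algorithmica* **38**(3) 471–500.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* **48**(4) 798–859.

Hazan, T., T. Jaakkola. 2012. On the partition function and random maximum a-posteriori perturbations. arXiv:1206.6410.

Jirutitijaroen, P., C. Singh. 2008. Reliability constrained multi-area adequacy planning using stochastic programming with sample-average approximations. *IEEE Transactions on Power Systems* **23**(2) 504–513.

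Kiwiel, K. C. 2006. A proximal bundle method with approximate subgradient linearizations. *SIAM Journal on Optimization* **16**(4) 1007–1023.

Kozlov, M. K., S. P. Tarasov, L. G. Khachiyan. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* **20**(5) 223–228.

Levy, D., Y. Carmon, J. Duchi, A. Sidford. 2020. Large-scale methods for distributionally robust optimization. arXiv:2010.05893.

Liu, J., Y. Yin. 2026. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

Long, D. Z., J. Qi, A. Zhang. 2024. Supermodularity in two-stage distributionally robust optimization. *Management Science* **70**(3).

Moazeni, S., R. A. Collado. 2021. Resource allocation for contingency planning: An inexact proximal bundle method for stochastic optimization. *European Journal of Operational Research* **291**(3).

Nemirovski, A., A. Shapiro. 2006. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* **17**(4) 969–996.

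Oliveira, W., C. Sagastizábal, S. Scheimberg. 2011. Inexact bundle methods for two-stage stochastic programming. *SIAM Journal on Optimization* **21**(2) 517–544.

Ruozzi, N. 2012. The Bethe partition function of log-supermodular graphical models. arXiv:1202.6035.

Shapiro, A. 2006. On complexity of multistage stochastic programs. *Operations Research Letters* **34**(1) 1–8.

Shmoys, D. B., C. Swamy. 2006. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM* **53**(6) 978–1012.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**(3) 587–600.

Tong, S., A. Subramanyam, V. Rao. 2022. Optimization under rare chance constraints. *SIAM Journal on Optimization* **32**(2). arXiv:2011.06052.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26**(2) 305–321.

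Wang, F.-Y. 1997. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields* **109**(3) 417–424.
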